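# The Exact Computational-Statistical Trade-off of Random Fourier Feature Tests for Sub-Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Fourier features are a standard way to reduce the quadratic cost of the Maximum Mean Discrepancy (MMD) test. Choi and Kim showed that $n$ features preserve the minimax separation rate $n^{-1/2}$, which saves no time, and asked which classes of distributions permit fewer. We answer this question for the Gaussian kernel. For $\sigma$-sub-Gaussian data and bandwidth $\lambda$, the necessary and sufficient number of features is $n^{r_\star+o(1)}$, where $r_\star=\tanh(\theta)/\theta<1$ and $\sinh\theta=\lambda/(2\sigma)$. This holds in every dimension and requires no smoothness. Under tail conditions weaker than Gaussian, no polynomial saving is possible. We also identify the exponent of the separation rate for every polynomial number of features, as the value of an extremal problem in the complex plane. The main tool is a sharp, dimension-free reverse Hölder inequality for Fourier transforms of sub-Gaussian measures, which has Nelson's moment bound for polynomials as a limiting case.

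## 1 Introduction

A two-sample test decides whether two collections of observations share a distribution. The kernel test of Gretton et al. (2012) is among the most widely used. With $n$ observations per sample, it detects every pair of distributions whose MMD exceeds a constant multiple of $n^{-1/2}$, and this rate is minimax optimal (Kim and Schrab, 2023). Its running time is quadratic in $n$.

The RFF-MMD test (Zhao and Meng, 2015) replaces the kernel by an average over $R$ random Fourier features (Rahimi and Recht, 2007), at a cost proportional to $nR$. Choi and Kim (2024) began the study of its power. For separation in MMD, they proved that $R=n$ always retains the minimax rate, and that a constant $R$ does so for two Gaussians with a common covariance. The first result gives no computational gain, and the second concerns a location family. They left open the description of the classes on which a substantial gain is possible.

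We show that the answer is governed by the tails of the data, and we compute it. The difficulty is that most of the MMD may come from frequencies that are rarely sampled. One must find how rare these frequencies can be, uniformly over a nonparametric class and without losing a factor for each dimension. We do so by steering a Brownian motion towards the informative frequencies and multiplying its drift by a complex number. This turns the problem in $\mathbb R^d$ into one about a single subharmonic function on $\mathbb C$.

### 1.1 Related work

The closest work is Choi and Kim (2024, Theorem 7 and Proposition 8). They also isolate a fourth-moment condition that implies sub-quadratic cost, and verify it for the Gaussian location family. Additive error bounds for random features (e.g., Sutherland and Schneider, 2015) are too coarse at the testing scale. For kernel regression, Avron et al. (2017) showed that sampling from the spectral measure misses important high frequencies. Our lower bound rests on the same phenomenon.

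Other statistics achieve sub-quadratic cost by different means. These include kernel thinning (Domingo-Enrich et al., 2023; Carrell et al., 2025), Nyström approximation (Chatalic et al., 2025) and tensor sketches (Phillips and Tai, 2020). Their guarantees depend on the dimension, the spectral decay or the radius of the data. Choi, Pandey and Sarkar (2026) need no tail assumption and are sub-quadratic when $d=o(\log n/\log\log n)$. Several of these methods are faster than the RFF-MMD test in fixed dimension. Our feature count involves neither the dimension nor the radius, and it comes with a matching lower bound.

On the analytic side, Carbery and Wright (2001) and Nazarov, Sodin and Volberg (2003) obtain dimension-free estimates for polynomials and analytic functions by reducing to one variable. We use the variational formula of Boué and Dupuis (1998), whose application to functional inequalities is due to Borell (2000) and Lehec (2013). To our knowledge, the complex scaling of the drift and the resulting inequality are new.

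### 1.2 Our contributions

- **A necessary number of features (Section 3).** With $R\le n^r$ and $r<r_\star$, the test is asymptotically powerless against sub-Gaussian pairs whose MMD is polynomially larger than $n^{-1/2}$ (Theorem 1). For heavier tails this happens for every $r<1$ (Corollary 2).
- **A sharp moment inequality (Section 4.1).** Theorem 3 gives the optimal comparison between the $L_p$ and $L_2$ norms of a difference of sub-Gaussian characteristic functions.
- **A matching sufficient number (Section 4.2).** Theorem 4 shows non-asymptotically that $n^{r_\star+o(1)}$ features give the minimax rate in every dimension.
- **The entire trade-off (Section 4.3).** Theorem 6 characterizes the rate for $R=n^r$ and every $r>0$. Its exponent does not depend on the dimension.

**Organization.** Section 2 fixes the setting. Sections 3 and 4 present the negative and positive results, and Section 5 discusses them. Technical lemmas and all proofs are in the appendices.

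## 2 Background

### 2.1 Two-sample problem

We observe independent i.i.d. samples $X_1,\dots,X_{n_1}\sim P$ and $Y_1,\dots,Y_{n_2}\sim Q$ on $\mathbb R^d$, and test $P=Q$. Write $N=n_1+n_2$ and $n=\min\{n_1,n_2\}\ge2$. Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The *uniform separation* of a level-$\alpha$ test $\Delta$ over a class $\mathcal C$ of pairs is

$$\rho(\Delta,\mathcal C)=\inf\big\{\varepsilon>0:\ \mathbb P(\Delta=0)\le\beta\ \text{ for all }(P,Q)\in\mathcal C\text{ with }\mathrm{MMD}(P,Q)\ge\varepsilon\big\}.$$

Probabilities include the randomness of the features. In asymptotic statements, $n\to\infty$ and $d$ may depend on $n$ arbitrarily.

### 2.2 Maximum Mean Discrepancy and random Fourier features

We use the kernel $k(x,y)=\exp(-|x-y|^2/\lambda^2)$, whose spectral measure is $\Lambda=N(0,2\lambda^{-2}I_d)$. Let $g=\phi_P-\phi_Q$ be the difference of the characteristic functions. Then

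$$\mathrm{MMD}^2(P,Q)=\int|g|^2\,d\Lambda.$$

Draw $\omega_1,\dots,\omega_R$ independently from $\Lambda$, and form the unit vectors $\psi(x)=R^{-1/2}(\cos\omega_j^\top x,\sin\omega_j^\top x)_{j\le R}$. Let $\bar\psi_X,\bar\psi_Y$ be their two sample means, and put $T=\bar\psi_X-\bar\psi_Y$. The biased and unbiased RFF-MMD statistics are

$$V=|T|^2,\qquad U=V-\frac{1-|\bar\psi_X|^2}{n_1-1}-\frac{1-|\bar\psi_Y|^2}{n_2-1}.\tag{1}$$

Each costs $O(NRd)$ operations. Given the frequencies, the mean of $T$ has squared norm

$$D^2=\frac1R\sum_{j=1}^R|g(\omega_j)|^2.$$

### 2.3 Permutation tests

The RFF-MMD test rejects when its statistic exceeds the $1-\alpha$ quantile of its values over all permutations of the pooled sample, with the frequencies held fixed. It has level $\alpha$ by exchangeability. We write $\Delta_R$ for either the test based on $V$ or the test based on $U$. All results hold for both.

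### 2.4 Sub-Gaussian alternatives

For $\sigma>0$ and $M\ge1$, let $\mathcal C_{\sigma,M}$ contain the pairs $(P,Q)$ for which some $\mu\in\mathbb R^d$ satisfies

$$\max\big\{\mathbb E e^{t^\top(X-\mu)},\ \mathbb E e^{t^\top(Y-\mu)}\big\}\le Me^{\sigma^2|t|^2/2}\qquad\text{for all }t\in\mathbb R^d.$$

No densities are assumed. Define

$$\sinh\theta=\frac{\lambda}{2\sigma},\qquad \tau=\tanh\theta,\qquad r_\star=\frac{\tau}{\theta}\in(0,1).\tag{2}$$

Rescaling the data and the bandwidth together changes neither the test nor $\theta$. We therefore normalize $\lambda=\sqrt2$ unless $\lambda$ appears explicitly. Then $\Lambda$ is the standard Gaussian measure $\gamma$, and

$$2\sigma^2\sinh^2\theta=1,\qquad \tau=(1+2\sigma^2)^{-1/2}.$$

We write $\|\cdot\|_p$ for the norm of $L_p(\gamma)$. For a pair in $\mathcal C_{\sigma,M}$, the function $g_0(z)=e^{-i\mu^\top z}g(z)/(2M)$ is entire on $\mathbb C^d$ and satisfies

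$$|g_0(x+iy)|\le e^{\sigma^2|y|^2/2},\qquad \mathrm{MMD}(P,Q)=2M\|g_0\|_2.\tag{3}$$

## 3 Lack of power with too few features

### 3.1 Preliminaries and intuition

In one dimension, $R$ Gaussian frequencies rarely leave the range $\omega^2/2\le\log R$. A hard alternative should place nearly all of $\int|g|^2d\gamma$ outside this range.

Take $g$ to be a polynomial of degree $k$ times a suitable Gaussian. The tail constraint forces us to scale such a function down to $\|g\|_2\approx e^{-k\theta}$. An MMD of $n^{-1/2}$ therefore allows $k\approx\log n/(2\theta)$. At this degree, the mass can be pushed out to $\omega^2/2\approx2\tau k=r_\star\log n$, which is the edge of the region where weighted polynomials live (Mhaskar and Saff, 1985). This suggests that $n^{r_\star}$ features are needed.

### 3.2 Main results

**Theorem 1.** *Fix $\sigma$ and $\lambda$.*

*(i) For each $r<r_\star$ there is $c>0$ with the following property. If $R\le n^r$, there are pairs $(P_n,Q_n)\in\mathcal C_{\sigma,1}$ such that*

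$$\mathrm{MMD}(P_n,Q_n)\ge n^{-1/2+c}\ \text{ for large }n,\qquad \mathbb P(\Delta_R=1)\to\alpha.$$

*(ii) For each $\delta>0$ there is $r>0$ for which the same conclusion holds with $\mathrm{MMD}(P_n,Q_n)\ge n^{-\delta}$.*

The proof is in Appendix B.1. By (ii), a polylogarithmic number of features gives no polynomial rate at all. Since $r_\star\to1$ as $\sigma\to\infty$, the construction also shows that Gaussian tails are the boundary for a polynomial saving.

**Corollary 2.** *Let $\Psi:[0,\infty)\to[0,\infty)$ be continuous, with $\Psi(0)=0$ and $\Psi(t)=o(t^2)$ as $t\to\infty$. For the class of pairs with $\mathbb Ee^{\Psi(|X|)}\le2$ and $\mathbb Ee^{\Psi(|Y|)}\le2$, the conclusion of Theorem 1(i) holds for every $r<1$.*

Thus the exponent in the general choice $R=n$ of Choi and Kim cannot be improved even for tails like $\exp(-|x|^{1.99})$. The proof is in Appendix B.2.

## 4 Optimal choice of the number of random features

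### 4.1 A sharp moment inequality

To match Theorem 1, we must show that no function satisfying (3), in any dimension, is more concentrated than the examples above.

**Theorem 3.** *Let $f$ be entire on $\mathbb C^d$ with $|f(x+iy)|\le Ke^{\sigma^2|y|^2/2}$, and let $\tau=(1+2\sigma^2)^{-1/2}$. For $2<p<\infty$,*

$$\|f\|_p\le K^{\eta}\,\|f\|_2^{1-\eta},\qquad \eta=\frac{\operatorname{artanh}\big((1-2/p)\tau\big)}{\operatorname{artanh}\tau}.\tag{4}$$

*For every $\sigma$ and $p$, the exponent $\eta$ cannot be decreased, even when $d=1$ and a constant factor is allowed.*

The proof is in Appendix B.3. As $\sigma\to\infty$, the exponent tends to the value $1-2/p$ given by Hölder's inequality. For the opposite limit, let $q$ be a polynomial of degree $k$ and apply (4) to $q(z)e^{-\sigma^2z^\top z/4}$, for which $K=O(\sigma^{-k})$. Letting $\sigma\to0$ gives $\|q\|_p\le(p-1)^{k/2}\|q\|_2$, the hypercontractive bound of Nelson (1973).

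For $p=4$, the theorem gives

$$\int|g|^4d\gamma\le4M^2\,\big(\mathrm{MMD}^2\big)^{c},\qquad c=2-\frac{2\operatorname{artanh}(\tau/2)}{\theta}\in(1,2).$$

This is the moment condition of Choi and Kim (2024, Section 4.2), now established on all of $\mathcal C_{\sigma,M}$. Their argument would then use $n^{2-c}$ features. Since $2-c>r_\star$, reaching the optimal exponent requires letting $p$ approach $2$.

### 4.2 Minimax optimality in sub-quadratic time

**Theorem 4.** *Let $h=r_\star\log(M^2n)$, and suppose that*

$$R\ge\frac{16}{\beta}\exp\big\{h+2(1+h)^{1/3}\big\}.\tag{5}$$

*Then, for all $d,n_1,n_2,\sigma,\lambda$ and $M$,*

$$\rho(\Delta_R,\mathcal C_{\sigma,M})\le8\sqrt{\frac{1/\alpha+1/\beta}{n}}.$$

The proof is in Appendix B.4. For fixed $\sigma,\lambda$ and $M$, Theorems 1 and 4 show that the least number of features giving the rate $n^{-1/2}$ is $n^{r_\star+o(1)}$. The statistic then costs $Nd\,n^{r_\star+o(1)}$ operations. Some values of (2) are listed below.

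| $\lambda/\sigma$ | 1 | 2 | 4 | 10 | 40 | 100 |
|---|---|---|---|---|---|---|
| $r_\star$ | 0.93 | 0.80 | 0.62 | 0.42 | 0.27 | 0.22 |

The factor $M$ accommodates unequal means. Suppose each distribution is $\sigma$-sub-Gaussian about its own mean, and the means are at distance $L$. Centering at their midpoint puts the pair in the class with parameters $\sqrt{\sigma^2+s^2}$ and $e^{L^2/(8s^2)}$, for any $s>0$. Hence $n^{r_\star+o(1)}$ features still suffice when $L^2=o(\log n)$.

Because (5) is non-asymptotic, $\sigma$ may also vary with $n$.

**Corollary 5.** *The separation bound of Theorem 4 holds in every dimension in the following cases.*

*(i) Both distributions lie in a common ball of radius $L$, with $L/\lambda$ fixed, and $R=n^{(2+o(1))/\log\log n}$ for a suitable $o(1)$ term.*

*(ii) The pair lies in $\mathcal C_{\sigma,M}$ with $\lambda/\sigma\ge n^c$ for some $c>0$, and $R$ is a sufficiently large constant depending only on $c,M,\beta$.*

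The proof is in Appendix B.5. Part (ii) covers centered, isotropic sub-Gaussian data in polynomially growing dimension, with the bandwidth at the typical interpoint distance $\lambda\asymp\sigma\sqrt d$. The statistic then takes linear time over a nonparametric class.

### 4.3 The entire trade-off

For $r>0$, let $\mathcal F(r)$ be the set of subharmonic functions $F$ on $\mathbb C$ such that

$$F(x+iy)\le\frac{y^2}{2\sinh^2\theta}\ \text{ on }\mathbb C,\qquad F(x)\le\frac{x^2}{2}-1\ \text{ for real }|x|\le\sqrt{2r}.$$

Here $F$ plays the role of a rescaled $\log|g|^2$. The first constraint expresses the tail condition, and the second says that the sampled frequencies carry no detectable signal. Define

$$\kappa(r)=\inf\Big\{\frac{x^2}{2}-F(x):\ F\in\mathcal F(r),\ x\in\mathbb R\Big\}.$$

**Theorem 6.** *Fix $\sigma,\lambda,M$ and $r>0$. If $R=n^{r+o(1)}$, then for every sequence of dimensions,*

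$$\rho(\Delta_R,\mathcal C_{\sigma,M})=n^{-\kappa(r)/2+o(1)}.$$

*The function $\kappa$ is continuous and nondecreasing, with $\kappa(0+)=0$. It satisfies $r/r_\star\le\kappa(r)<1$ for $r<r_\star$, and $\kappa(r)=1$ for $r\ge r_\star$.*

The proof is in Appendix B.6. For comparison, the general analysis of Choi and Kim gives $\min\{r,1\}$ in place of $\kappa(r)$.

## 5 Discussion

For the Gaussian kernel, the number of features needed for the minimax rate has three regimes. It is $n^{o(1)}$ for bounded data, an explicit power below one for Gaussian tails, and $n^{1-o(1)}$ for heavier tails. In the sub-Gaussian regime, one-dimensional alternatives already attain the worst exponent at every polynomial budget.

Three limitations remain. We have not found a closed form for $\kappa(r)$ below $r_\star$. Our upper bounds use the Gaussian form of the spectral measure, so other kernels need a different argument. Finally, the lower bounds concern the RFF-MMD test as it is normally defined, and do not apply to reweighted frequencies or other statistics.

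## Appendix A: Technical lemmas

The first two lemmas are quoted from the literature. Let $B$ be a standard Brownian motion in $\mathbb R^d$. A *drift* is a progressively measurable process $u$ whose energy $\mathcal E_u=\frac12\int_0^1|u_t|^2dt$ has finite mean. Put $I_u=\int_0^1u_t\,dt$, so that $|I_u|^2\le2\mathcal E_u$.

**Lemma 7** (Boué and Dupuis, 1998). *For bounded measurable $\varphi:\mathbb R^d\to\mathbb R$,*

$$\log\int e^{\varphi}d\gamma=\sup_u\ \mathbb E\big[\varphi(B_1+I_u)-\mathcal E_u\big].$$

**Lemma 8** (Ohsawa–Takegoshi extension from a point; Ohsawa, 1988). *There is an absolute constant $C$ with the following property. If $\varphi$ is subharmonic on $\mathbb C$ and $\varphi(z_0)>-\infty$, then some entire $f$ satisfies*

$$|f(z_0)|^2=e^{\varphi(z_0)},\qquad \int_{\mathbb C}\frac{|f(z)|^2e^{-\varphi(z)}}{(1+|z-z_0|^2)^2}\,dx\,dy\le C.$$

The remaining lemmas are proved in Appendices B.7–B.9. The next one reduces power to a truncated moment.

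**Lemma 9.** *Let $t>0$ and $m=\int\min\{|g|^2,t\}\,d\gamma$. If $m\ge32(1/\alpha+1/\beta)/n$ and $R\ge8t/(\beta m)$, then $\mathbb P(\Delta_R=0)\le\beta$.*

For integrable $\xi:\mathbb R\to\mathbb C$, write $\hat\xi(\omega)=\int e^{i\omega x}\xi(x)\,dx$ and define the norm

$$[\xi]_\sigma=\sup_{t\in\mathbb R}\ e^{-\sigma^2t^2/2}\int e^{tx}|\xi(x)|\,dx.$$

Note that $|\hat\xi(x+iy)|\le[\xi]_\sigma e^{\sigma^2y^2/2}$.

**Lemma 10.** *Fix $c_0\in(0,\sigma/2]$, and let $P_0$ be uniform on $\{\pm c_0\}$. Suppose that $\hat\xi_n(0)=\hat\xi_n'(0)=0$ and that, for some $b_n>0$,*

$$[\xi_n]_\sigma\to0,\qquad R\,\gamma(|\omega|>b_n)\to0,\qquad n\int_{-b_n}^{b_n}|\hat\xi_n|^2d\gamma\to0.$$

*Then for large $n$ there are pairs $(P_n,Q_n)\in\mathcal C_{\sigma,1}$ with $\mathrm{MMD}\ge\|\hat\xi_n\|_2/2$ against which $\mathbb P(\Delta_R=1)\to\alpha$. Both laws lie on the first coordinate axis and are bounded above by the measure $P_0+2(|\xi_n(x)|+|\xi_n(-x)|)\,dx$.*

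Let $H_j$ be the Hermite polynomials, normalized to be orthonormal in $L_2(\gamma)$, and let $a=(1-\tau)/(2\tau)$. For a polynomial $q$, define $\xi_q$ by

$$\hat\xi_q(\omega)=q(\omega/\sqrt\tau)\,e^{-a\omega^2/2}.$$

Since $1+2a=1/\tau$, a change of variables gives, for $0<b\le\infty$,

$$\int_{|\omega|\le b}|\hat\xi_q|^2d\gamma=\sqrt\tau\int_{|x|\le b/\sqrt\tau}|q|^2d\gamma.\tag{6}$$

**Lemma 11.** *If $\deg q\le k$, then $[\xi_q]_\sigma\le2(k+1)e^{k\theta}\|q\|_2$.*

## Appendix B: Proofs

**Notation.** We use the normalization of Section 2.4 and write $\ell=\log n$. Constants $C$ may change from line to line, but never depend on $n$ or $d$.

### B.1 Proof of Theorem 1

We may assume $r>0$. Take constants $0<2c_2<c_1$, and put $k=\lfloor c_1\ell\rfloor$ and $m=\lfloor c_2\ell\rfloor$. Let

$$q(x)=x^mH_{k-m}(x).$$

The recurrence $xH_j=\sqrt{j+1}\,H_{j+1}+\sqrt j\,H_{j-1}$ expresses $\|q\|_2^2=\langle H_{k-m},x^{2m}H_{k-m}\rangle$ as a sum over closed $\pm1$ walks of length $2m$ from $k-m$. There are $\binom{2m}{m}\ge4^m/(2m+1)$ such walks, and each step has weight at least $\sqrt{k-2m}$. Hence

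$$\|q\|_2^2\ge\frac{\{4(k-2m)\}^m}{2m+1}.$$

Let $b_n=\sqrt{2r\ell}$, so that $R\,\gamma(|\omega|>b_n)\le1/b_n\to0$. The integral of $q^2$ against $\gamma$ over $|x|\le b_n/\sqrt\tau$ is at most $(b_n^2/\tau)^m$. By (6), the fraction of $\|\hat\xi_q\|_2^2$ coming from $[-b_n,b_n]$ is therefore at most

$$(2m+1)\Big(\frac{b_n^2}{4\tau(k-2m)}\Big)^m=n^{-c_3+o(1)},\qquad c_3=c_2\log\frac{2\tau(c_1-2c_2)}{r}.$$

Set

$$\xi_n=\frac{e^{-k\theta}}{(k+1)^2\|q\|_2}\,\xi_q.$$

Lemma 11 gives $[\xi_n]_\sigma\to0$. The transform $\hat\xi_n$ vanishes to order at least $m$ at zero, and $\|\hat\xi_n\|_2=n^{-\theta c_1+o(1)}$. Thus Lemma 10 applies whenever

$$2\theta c_1+c_3>1,\tag{7}$$

and it yields pairs with MMD at least $n^{-\theta c_1+o(1)}$.

For (i), start with $c_1=1/(2\theta)$. Then $2\tau c_1=r_\star>r$, so a small $c_2$ makes $c_3>0$ and (7) holds. By continuity, (7) persists when $c_1$ is decreased slightly, and then $\theta c_1<1/2$.

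For (ii), take $c_1=\delta/(2\theta)$ and $c_2=c_1/4$, and choose $r$ so small that $c_3>1$. ∎

### B.2 Proof of Corollary 2

Choose $\sigma$ so large that $r_\star>r$, and $c_0$ so small that $e^{\Psi(c_0)}<2$. Use the pairs constructed in Appendix B.1. Averaging the inequality $\int e^{tx}|\xi_n|\,dx\le[\xi_n]_\sigma e^{\sigma^2t^2/2}$ over $t\sim N(0,1/(2\sigma^2))$ gives

$$\int e^{x^2/(4\sigma^2)}|\xi_n(x)|\,dx\le\sqrt2\,[\xi_n]_\sigma\to0.$$

Since $\Psi(t)\le C+t^2/(4\sigma^2)$, the last assertion of Lemma 10 shows that both laws satisfy the tail condition for large $n$. ∎

### B.3 Proof of Theorem 3

Define $s\in(0,\theta)$ by $\tanh s=(1-2/p)\tanh\theta$, so that $\eta=s/\theta$.

**Reduction to the plane.** Assume $K=1$. For $\delta\in(0,1)$, let

$$\varphi=\log\max\{|f|^2,\delta\},\qquad A=\log\int e^\varphi d\gamma.$$

The function $\varphi$ is continuous, is subharmonic on every complex line, and satisfies $\log\delta\le\varphi(x+iy)\le\sigma^2|y|^2$. In particular, it is bounded on $\mathbb R^d$.

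Fix a drift $u$, put $J=\mathbb E\,\mathcal E_u$, and define

$$F(z)=\mathbb E\,\varphi(B_1+zI_u),\qquad z\in\mathbb C.$$

By dominated convergence and Fubini's theorem, $F$ is continuous and subharmonic. It satisfies

$$F(x)\le A+Jx^2\quad(x\in\mathbb R),\qquad F(x+iy)\le2\sigma^2Jy^2.\tag{8}$$

The first bound is Lemma 7 applied to the drift $xu$. The second follows from the growth bound on $\varphi$ and $\mathbb E|I_u|^2\le2J$.

**The maximum principle.** On the strip $0\le\zeta_1\le\theta$, consider the subharmonic function

$$G(\zeta_1,\zeta_2)=F\Big(\frac{\cosh(\zeta_1+i\zeta_2)}{\cosh s}\Big).$$

Using (8) and $2\sigma^2\sinh^2\theta=1$, its boundary values satisfy

$$G(0,\zeta_2)\le A+\frac{J\cos^2\zeta_2}{\cosh^2s},\qquad G(\theta,\zeta_2)\le\frac{J\sin^2\zeta_2}{\cosh^2s}.$$

The right-hand sides are the boundary values of the harmonic function

$$\Big(1-\frac{\zeta_1}{\theta}\Big)A+\frac{J}{2\cosh^2s}\Big(1+\cos(2\zeta_2)\frac{\sinh(\theta-2\zeta_1)}{\sinh\theta}\Big).$$

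Both functions are periodic in $\zeta_2$, so the maximum principle applies. Evaluate at $(s,0)$ and use $\sinh\theta+\sinh(\theta-2s)=2\sinh(\theta-s)\cosh s$. This gives

$$F(1)\le(1-\eta)A+\Big(1-\frac{\tanh s}{\tanh\theta}\Big)J=(1-\eta)A+\frac2pJ.$$

Equivalently,

$$\mathbb E\Big[\frac p2\varphi(B_1+I_u)-\mathcal E_u\Big]\le\frac p2(1-\eta)A.$$

Taking the supremum over $u$, Lemma 7 gives $\log\int e^{p\varphi/2}d\gamma\le\frac p2(1-\eta)A$. Letting $\delta\to0$ proves (4).

**Sharpness.** Let $f_j=\hat\xi_{H_j}$ with $j\ge1$. By (6), $\|f_j\|_2=\tau^{1/4}$, and Lemma 11 allows $K=2(j+1)e^{j\theta}$. Let $p'=p/(p-1)$ and $w(\omega)=\exp(v\omega/\sqrt\tau-a\omega^2/2)$ with $v>0$. Gaussian integration gives

$$\int f_jw\,d\gamma=\frac{\sqrt\tau\,v^je^{v^2/2}}{\sqrt{j!}},\qquad \|w\|_{p'}\le\exp\Big\{\frac{p'v^2}{2\tau(1+p'a)}\Big\}=\exp\Big\{\frac{v^2}{2}(1+e^{-2s})\Big\}.$$

Take $v^2=je^{2s}$. Hölder's inequality and $j!\le e\sqrt j\,(j/e)^j$ yield

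$$\|f_j\|_p\ge\frac{\sqrt\tau\,e^{js}}{2j^{1/4}}.$$

Letting $j\to\infty$ shows that any valid exponent is at least $s/\theta$. ∎

### B.4 Proof of Theorem 4

Suppose that $\varepsilon=\mathrm{MMD}(P,Q)$ satisfies $\varepsilon^2\ge64(1/\alpha+1/\beta)/n$. Then $4M^2/\varepsilon^2\le M^2n$. Put

$$t=\frac{\beta R\varepsilon^2}{16},\qquad x=\frac12(1+h)^{-1/3},\qquad p=\frac{2}{1-x}.$$

By (3) and Theorem 3,

$$\int(|g|^2-t)_+\,d\gamma\le t^{1-p/2}\|g\|_p^p\le\varepsilon^2\exp\Big\{\frac p2\Big(\eta\log(M^2n)-x\log\frac{t}{\varepsilon^2}\Big)\Big\}.$$

Since $x\le1/2$ and $\tau<1$, the power series of $\operatorname{artanh}$ gives

$$\eta\log(M^2n)=\frac{h\operatorname{artanh}(x\tau)}{\tau}\le hx+\frac{hx^3}{2}\le hx+\frac1{16}.$$

Condition (5) gives $x\log(t/\varepsilon^2)\ge hx+1$. The integral is therefore at most $e^{-15/16}\varepsilon^2\le\varepsilon^2/2$. Thus $m=\int\min\{|g|^2,t\}\,d\gamma\ge\varepsilon^2/2$, and both conditions of Lemma 9 hold. ∎

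### B.5 Proof of Corollary 5

For (i), the inequality $L|t|\le L^2/(2\sigma^2)+\sigma^2|t|^2/2$ puts the pair in $\mathcal C_{\sigma,M}$ with $\log M^2=L^2/\sigma^2$, for any $\sigma$. Choose $L^2/\sigma^2=\ell/\log\ell$. Then $\theta=(1/2+o(1))\log\ell$, and so $h=(2+o(1))\ell/\log\ell$.

For (ii), we have $\theta\ge\log(\lambda/\sigma)\ge c\ell$, so $h\le\log(M^2n)/(c\ell)$ is bounded. In both cases Theorem 4 applies. ∎

### B.6 Proof of Theorem 6

The function $\kappa$ is nonnegative and nondecreasing, and $F\equiv-1$ shows that $\kappa\le1$. If $F\in\mathcal F(r)$ and $t\ge1$, then $tF(\cdot/\sqrt t)\in\mathcal F(tr)$. Hence

$$\kappa(r)\le\kappa(tr)\le t\kappa(r),\tag{9}$$

which proves continuity. Fix $0<\delta<\min\{r,1\}/4$.

**Upper bound.** Consider a pair in $\mathcal C_{\sigma,M}$ with type II error above $\beta$. For large $n$, Lemma 9 with $t=n^{r-1}$, together with $|g_0|\le|g|$ on $\mathbb R^d$, forces

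$$\int\min\{|g_0|^2,n^{r-1}\}\,d\gamma\le n^{-1+\delta}.\tag{10}$$

Let $\varphi=\log\max\{|g_0|^2,1/n\}$ and $A=\log\int e^\varphi d\gamma\in[-\ell,0]$. Since $\mathrm{MMD}^2\le4M^2e^A$, it suffices to bound $A$.

By Lemma 7, there is a drift $u$ such that $Z=\varphi(B_1+I_u)-\mathcal E_u$ has mean at least $A-1$. Since $Z\le0$, Markov's inequality gives $\mathbb P(Z>A-2)\ge1/(\ell+2)$. On this event $\mathcal E_u<\ell+2$. So for some integer $j\ge1$, the event

$$\Omega=\{Z>A-2,\ \ j-1\le\mathcal E_u<j\}$$

has probability at least $(\ell+3)^{-2}$.

Switch off $u$ when its accumulated energy reaches $j$, which changes nothing on $\Omega$. Divide the result by $\sqrt{2j}$ to obtain a drift $v$ with $\int_0^1|v_t|^2dt\le1$. Define

$$F(z)=\mathbb E\big[\varphi(B_1+zI_v)\,\big|\,\Omega\big].$$

This function is subharmonic and satisfies

$$F(x+iy)\le\sigma^2y^2,\qquad F(\sqrt{2j})-j\ge A-3.\tag{11}$$

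Now fix a real $x$ with $x^2/2\le(r-2\delta)\ell$, and let

$$S=\{\omega\in\mathbb R^d:\ \varphi(\omega)>x^2/2-(1-2\delta)\ell\}.$$

The level $e^{x^2/2}n^{-1+2\delta}$ lies in $(1/n,\,n^{r-1}]$, so (10) gives $\gamma(S)\le n^{-\delta}e^{-x^2/2}$.

Put $W=x\int_0^1v_t^\top dB_t$. By Girsanov's theorem, $B_1+xI_v$ has law $\gamma$ under the measure with density $\exp(-W-x^2\mathcal E_v)$. This density is at least $n^{-\delta/2}e^{-x^2/2}$ when $W\le\delta\ell/2$. The quadratic variation of $W$ is at most $x^2\le2r\ell$, so the exponential martingale inequality bounds the complementary event. Together,

$$\mathbb P(B_1+xI_v\in S)\le n^{-\delta/2}+n^{-\delta^2/(16r)}.$$

This remains $o(1)$ after division by $\mathbb P(\Omega)$. On $\mathbb R^d$ we have $\varphi\le x^2/2-(1-2\delta)\ell+\ell\,\mathbf 1_S$. Hence for large $n$, uniformly in $x$, $d$ and the pair,

$$F(x)\le x^2/2-\ell',\qquad \ell'=(1-3\delta)\ell.$$

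Therefore $F(\sqrt{\ell'}\,\cdot)/\ell'$ belongs to $\mathcal F(r-2\delta)$. By (11),

$$A\le3-\ell'\,\kappa(r-2\delta).$$

Letting $\delta\to0$ gives $\rho\le n^{-\kappa(r)/2+o(1)}$.

**Lower bound.** We pass from a subharmonic function to an entire one by point extension, as in Demailly (1992). Fix $r'>r$. Choose $F\in\mathcal F(r')$ and a real $x_0\ne0$ with

$$x_0^2/2-F(x_0)\le\kappa(r')+\delta.$$

Excluding $x_0=0$ is harmless, because the objective there is at least $1$, a value that $F\equiv-1$ approaches at nonzero points.

Apply Lemma 8 with $\varphi(z)=(1-2\delta)\ell\,F(z/\sqrt\ell)$ and $z_0=\sqrt\ell\,x_0$. The sub-mean-value inequality on unit discs gives

$$|f(z)|^2\le C(1+|z-z_0|)^4\exp\Big\{\sup_{|w-z|\le1}\varphi(w)\Big\}.\tag{12}$$

Define

$$G(z)=(z/z_0)^2f(z)\,e^{-\delta\sigma^2(z-z_0)^2/2},$$

which vanishes to order at least two at the origin. We verify three properties.

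*Tails.* Since $\varphi(w)\le(1-2\delta)\sigma^2(\operatorname{Im}w)^2$, inequality (12) gives, for large $n$,

$$|G(x+iy)|^2\le C\exp\{\sigma^2y^2-\delta\sigma^2(x-z_0)^2/2\}.\tag{13}$$

Thus $G=\hat\xi$, where $\xi(t)=(2\pi)^{-1}\int e^{-itx}G(x)\,dx$. Shifting the contour to $y=-t/\sigma^2$ gives $|\xi(t)|\le Ce^{-t^2/(2\sigma^2)}$. Hence $[\xi]_\sigma\le C$.

*Sampled frequencies.* Let $b_n=\sqrt{2r'\ell}$, so that $R\,\gamma(|\omega|>b_n)\to0$. By upper semicontinuity, $F(w)<(\operatorname{Re}w)^2/2-1+\delta$ on a complex neighborhood of $[-\sqrt{2r'},\sqrt{2r'}]$. Together with (12), this gives

$$\int_{-b_n}^{b_n}|G|^2d\gamma\le n^{-1+3\delta+o(1)}.$$

*Total signal.* Since $-2\le F(x_0)\le0$, we have $|G(z_0)|^2\ge n^{F(x_0)}\ge n^{-2}$. Fix an integer $k>1/\delta$. By (13) and Cauchy's estimates, on the interval $|x-z_0|\le n^{-\delta}$ the function $G$ differs from its Taylor polynomial of degree $k-1$ by $O(n^{-k\delta})=o(|G(z_0)|)$. By equivalence of norms, the mean square of such a polynomial over an interval is at least a constant depending on $k$ times its squared modulus at the center. Therefore

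$$\|G\|_2^2\ge n^{F(x_0)-x_0^2/2-\delta-o(1)}\ge n^{-\kappa(r')-2\delta-o(1)}.$$

Lemma 10 now applies to $\xi_n=n^{-2\delta}\xi$. Because $\alpha<1-\beta$, it gives $\rho^2\ge n^{-\kappa(r')-6\delta-o(1)}$. Let $\delta\to0$ and $r'\downarrow r$.

**Remaining properties.** Compare the rate just proved with the earlier theorems. Theorem 4 and continuity give $\kappa(r)=1$ for $r\ge r_\star$. Theorem 1 gives $\kappa(r)<1$ for $r<r_\star$, and $\kappa(0+)=0$. Finally, (9) with $t=r_\star/r$ gives $\kappa(r)\ge r/r_\star$ for $r<r_\star$. ∎

### B.7 Proof of Lemma 9

Put $\nu^2=1/n_1+1/n_2\in[1/n,2/n]$. For vectors $e_1,\dots,e_N$, let $T_\pi(e)$ be the difference of the two group means after a uniform permutation. The variance formula for sampling without replacement gives

$$\mathbb E_\pi|T_\pi(e)|^2=\frac{\nu^2}{N-1}\sum_i|e_i-\bar e|^2\le\frac{2\nu^2}{N}\sum_i|e_i|^2.\tag{14}$$

By (1), $V-2\nu^2\le U\le V$ for every permutation. Markov's inequality and (14) therefore bound both critical values by $2\nu^2/\alpha$. Consequently both tests reject when $|T|\ge2\nu/\sqrt\alpha$.

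Given the frequencies, $T$ has total variance at most $\nu^2$. So $|T|\ge D-\nu\sqrt{2/\beta}$ with probability at least $1-\beta/2$. On this event both tests reject if $D^2\ge16(1/\alpha+1/\beta)/n$, and in particular if $D^2\ge m/2$.

Finally, $\min\{|g(\omega_j)|^2,t\}$ has mean $m$ and variance at most $tm$. Chebyshev's inequality gives $\mathbb P(D^2<m/2)\le4t/(Rm)\le\beta/2$. ∎

### B.8 Proof of Lemma 10

**Construction.** The transform of $\operatorname{Re}\xi_n$ is $\frac12\big(\hat\xi_n(\omega)+\overline{\hat\xi_n(-\omega)}\big)$, and there is a similar formula for $\operatorname{Im}\xi_n$. Both parts therefore inherit the hypotheses. One of them, which we call $\xi$, has $\|\hat\xi\|_2\ge\|\hat\xi_n\|_2/2$.

Let $s(x)=|\xi(x)|+|\xi(-x)|$ and $w_n=\int s\,dx\le2[\xi]_\sigma\to0$. Define

$$P_n=(1-w_n)P_0+(s+\xi)\,dx,\qquad Q_n=(1-w_n)P_0+s\,dx.$$

Since $\int\xi\,dx=\int x\xi\,dx=0$, these are centered probability measures for large $n$. They obey the stated upper bound and have MMD equal to $\|\hat\xi\|_2$. We place them on the first axis, so only the first coordinate of each frequency matters.

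**Tails.** Let $J(t)=\int(\cosh tx-1)|\xi(x)|\,dx$. For $|t|\ge1/\sigma$ we have $J(t)\le[\xi]_\sigma e^{\sigma^2t^2/2}$, and for $|t|\le1/\sigma$ we have $J(t)\le\sigma^2t^2J(1/\sigma)$. In both cases $J(t)\le4[\xi]_\sigma(e^{\sigma^2t^2/2}-1)$. Integrating the nonnegative function $e^{tx}-1-tx$ shows that, for $Z$ drawn from either law,

$$\mathbb Ee^{tZ}-1\le\cosh(c_0t)-1+4J(t)\le\Big(\frac14+16[\xi]_\sigma\Big)\big(e^{\sigma^2t^2/2}-1\big).$$

Hence $(P_n,Q_n)\in\mathcal C_{\sigma,1}$ for large $n$.

**Power.** Couple the pooled observations $Z_i$ with i.i.d. variables $Z_i^0\sim P_0$, independently over $i$, so that $\mathbb P(Z_i\ne Z_i^0)\le w_n$. The vectors $e_i=\psi(Z_i)-\psi(Z_i^0)$ satisfy $\mathbb E|e_i|^2\le4w_n$ for every choice of frequencies. Let $T^0$ be computed from the $Z_i^0$.

Given the frequencies, $T-T^0$ has a mean of norm $D$ and total variance at most $4w_n\nu^2$. With probability tending to one, all frequencies lie in $[-b_n,b_n]$. Markov's inequality then gives $nD^2\to0$ in probability. Using also (14),

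$$|T-T^0|=o_P(\nu),\qquad |T_\pi-T_\pi^0|=o_P(\nu).\tag{15}$$

We have $T^0=S\mathbf v$, where $S$ is the difference between the two sample proportions of $+c_0$ and $\mathbf v=\psi(c_0)-\psi(-c_0)$. The quantity $|\mathbf v|^2$ is the average of the variables $4\sin^2(c_0\omega_j)$. If this average is below $\epsilon$, at least half its terms are below $2\epsilon$. Hence

$$\mathbb P(|\mathbf v|^2<\epsilon)\le2\,\mathbb P\big(4\sin^2(c_0\omega_1)<2\epsilon\big),$$

so $1/|\mathbf v|=O_P(1)$ uniformly in $R$.

By the binomial central limit theorem, $2S/\nu$ converges in law to $N(0,1)$. By the hypergeometric one, its permutation distribution has the same limit in probability. With (15), both $4V/(\nu^2|\mathbf v|^2)$ and its permutation distribution converge to $\chi_1^2$. The normalized critical value therefore converges in probability to the $1-\alpha$ quantile of $\chi_1^2$, and the rejection probability tends to $\alpha$.

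For $U$, the group means of $\psi$ equal $\mathbb E_{P_0}\psi+o_P(1)$, before and after permutation. By (1), $V-U=W_0+o_P(\nu^2)$ in both cases, where $W_0$ depends only on the frequencies and sample sizes. The same argument applies to $U+W_0$, which defines the same test as $U$. ∎

### B.9 Proof of Lemma 11

For $u=u_1+iu_2\in\mathbb C$, the Hermite generating function gives

$$\sum_{j\ge0}\hat\xi_{H_j}(\omega)\frac{u^j}{\sqrt{j!}}=\exp\Big(\frac{u\omega}{\sqrt\tau}-\frac{u^2}{2}-\frac{a\omega^2}{2}\Big).$$

The right-hand side is the transform of

$$\xi^{(u)}(x)=\frac{1}{\sqrt{2\pi a}}\exp\Big\{-\frac{u^2}{2}-\frac{(x+iu/\sqrt\tau)^2}{2a}\Big\}.$$

Direct integration gives

$$\int e^{tx}|\xi^{(u)}(x)|\,dx=\exp\Big\{\frac{u_2^2-u_1^2}{2}+\frac{u_1^2}{1-\tau}+\frac{tu_2}{\sqrt\tau}+\frac{at^2}{2}\Big\}.$$

Since $\sigma^2-a=a/\tau$, the supremum over $t$ of $tu_2/\sqrt\tau-(\sigma^2-a)t^2/2$ is $\tau u_2^2/(1-\tau)$. The coefficients of $u_1^2$ and $u_2^2$ then both equal $(1+\tau)/(2(1-\tau))=e^{2\theta}/2$. Thus

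$$[\xi^{(u)}]_\sigma=\exp\big(e^{2\theta}|u|^2/2\big).$$

For $j\ge1$, apply Cauchy's coefficient formula on the circle $|u|^2=je^{-2\theta}$. This gives

$$[\xi_{H_j}]_\sigma\le\sqrt{j!}\,(e/j)^{j/2}e^{j\theta}\le2j^{1/4}e^{j\theta}.$$

Also $[\xi_{H_0}]_\sigma=1$. Expanding $q$ in $H_0,\dots,H_k$ and applying the Cauchy–Schwarz inequality completes the proof. ∎
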